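# A Short Proof of the Epelman–Freund Pre-Conditioning Theorem for Conic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feasible, well-posed conic linear system $Ax=b$, $x\in C_X$, with data $d=(A,b)$, a regular cone $C_X$, and the Euclidean norm on the range space $\mathbb R^m$. Let $\mu_d$ be its symmetry measure and $\delta$ the norm approximation coefficient of the cone. Epelman and Freund proved that some pre-conditioner brings Renegar's condition number between $\mu_d$ and $\sqrt m\,\mu_d/\delta$. When the norm on the variables is also Euclidean, they computed a pre-conditioner achieving $4m\mu_d/\delta$, by an ellipsoid algorithm with an interior-point subroutine. We derive both guarantees from one elementary inclusion of convex sets. In the Euclidean case we replace their algorithm by a single Cholesky factorization of $AA^t+bb^t$, which improves the factor $4m$ to $\sqrt2$ and takes $O(m^2n)$ operations in exact arithmetic, where $n$ is the number of variables. The proofs are self-contained.

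**AMS Subject Classification:** 90C25, 90C60, 65F35

**Keywords:** Conic Linear Systems, Condition Numbers, Symmetry, Pre-conditioners

## 1 Introduction

This paper concerns the choice of data for the feasibility problem

$$(\mathrm{FP}_d):\quad Ax=b,\quad x\in C_X. \tag{1}$$

Here $C_X$ is a regular cone in an $n$-dimensional normed space $X$, the operator $A$ maps $X$ into the Euclidean space $Y=\mathbb R^m$, and $d=(A,b)$. A *pre-conditioner* is a non-singular $m\times m$ matrix $B$. Passing from $d$ to $Bd=(BA,Bb)$ preserves the solutions of (1), but it may greatly change Renegar's condition number $\mathcal C(d)$ [8].

Epelman and Freund [4] determined how small $\mathcal C(Bd)$ can be made, in terms of a symmetry measure $\mu_d$ of the system and a coefficient $\delta$ of the cone (see Section 2). Their main result applies to feasible systems with $\mathcal C(d)<\infty$, and has two parts.

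- **Existence** ([4], Theorem 30). For any norm on $X$, some pre-conditioner $\bar B$ satisfies
$$\mu_d\le \mathcal C(\bar Bd)\le \sqrt m\,\mu_d/\delta. \tag{2}$$

- **Computation** ([4], Theorem 34). For Euclidean $X$, a pre-conditioner $\tilde B$ satisfying
$$\mu_d\le \mathcal C(\tilde Bd)\le 4m\,\mu_d/\delta \tag{3}$$
can be computed in $O\big(m^2\sqrt{\vartheta^*}\,\ln^2(\bar d/\rho(d))\ln(m\vartheta^*/\tau^*)\big)$ iterations of a barrier method. One must be given a bound $\bar d\ge\|d\|$, a central vector of the dual cone, and a self-concordant barrier for that cone with parameter $\vartheta^*$. Here $\tau^*$ is the width of the dual cone and $\rho(d)$ is the distance to ill-posedness.

Both parts are proved in [4] by fitting an ellipsoid to $\mathcal H_d\cap-\mathcal H_d$, where $\mathcal H_d$ is the image under $[b,-A]$ of the part of the unit ball lying in $\mathbb R_+\times C_X$. Existence then follows from John's theorem [5]. Computation is much harder, because even testing membership in this set is a conic optimization problem. It calls for a parallel-cut ellipsoid method (algorithm WLJ), up to $2m$ auxiliary conic programs per step, and estimates of volume, skewness, and the centrality of starting points.

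We fit the ellipsoid instead to the image $\mathcal K_d$ of the *whole* unit ball. This costs nothing in (2) or (3), because

$$\frac{\delta}{\mu_d}\,\mathcal K_d\subseteq\mathcal H_d\subseteq\mathcal K_d. \tag{4}$$

The set $\mathcal K_d$ does not involve the cone, and for Euclidean $X$ it is within a factor $\sqrt2$ of an explicit ellipsoid. There is then nothing to search for. We obtain (2) as stated (Theorem 5), and we obtain (3) with $\sqrt2$ in place of $4m$, with no barrier iterations and no input other than $d$ (Theorem 7). We do not re-analyze the iterates of WLJ: the computational guarantee is proved, in stronger form, by replacing that algorithm.

The closest later work treats homogeneous systems. For Euclidean norms, Amelunxen and Bürgisser ([1], Theorems 1.3–1.4 and Remark 1.5), extending Belloni and Freund [3], showed that orthonormalizing the rows of $A$ minimizes Renegar's condition number. Peña, Roshchina and Soheili ([7], Proposition 1) study this "balancing" for the nonnegative orthant. Our $\tilde B$ is their balancing, applied to $[b,-A]$. Peña and Roshchina [6] extended the comparison inequalities of [1] to general norms and connected them, through minimax duality and the sigma measure, with symmetry. Lemma 4 below is a counterpart of those inequalities. The inclusion (4) recasts the estimates in Corollary 5 and Lemma 29 of [4] as a statement about sets. The determinant argument in Theorem 5 is a version of the classical proof of John's theorem (see [2, 5]). Our contribution is to observe that, once (4) is isolated, these simple devices give both (2) and (3).

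Section 2 fixes notation, and Section 3 proves (4) and draws its consequences. Section 4 constructs the two pre-conditioners, and Section 5 concludes. Our one background fact about condition numbers, Renegar's formula for $\rho(d)$, is quoted in [4]; we prove it in Appendix A.

## 2 Preliminaries

Let $U$ be the Euclidean unit ball of $Y$ and $U_X$ the unit ball of $X$. The cone $C_X$ is *regular*: closed, convex, pointed, and with non-empty interior. Put $C_X(1)=C_X\cap U_X$. The *norm approximation coefficient* $\delta\in(0,1]$ is the largest number such that

$$\delta U_X\subseteq\operatorname{conv}\big(C_X(1)\cup-C_X(1)\big). \tag{5}$$

Data are measured by $\|d\|=\max\{\|A\|,\|b\|\}$, with the operator norm on $A$. For a feasible instance, the *distance to ill-posedness* and the *condition number* are

$$\rho(d)=\inf\{\|d-d'\|:(\mathrm{FP}_{d'})\text{ is infeasible}\},\qquad \mathcal C(d)=\|d\|/\rho(d),$$

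with $\mathcal C(d)=\infty$ if $\rho(d)=0$. We use two compact convex sets containing the origin:

$$\mathcal H_d=\{b\theta-Ax:\ |\theta|+\|x\|\le1,\ \theta\ge0,\ x\in C_X\},$$

$$\mathcal K_d=\{b\theta-Ax:\ |\theta|+\|x\|\le1\}=\operatorname{conv}\big(\{\pm b\}\cup AU_X\big).$$

Directly from the definitions,

$$\pm\mathcal H_d\subseteq\mathcal K_d,\qquad \|d\|=\max_{y\in\mathcal K_d}\|y\|,\qquad \mathcal H_{Bd}=B\mathcal H_d,\qquad \mathcal K_{Bd}=B\mathcal K_d. \tag{6}$$

**Proposition 1 (Renegar [8])** *If $(\mathrm{FP}_d)$ is feasible, then $\rho(d)=\max\{r\ge0: rU\subseteq\mathcal H_d\}$.*

In the rest of the main text, $(\mathrm{FP}_d)$ is feasible and $\mathcal C(d)<\infty$, so that $0\in\operatorname{int}\mathcal H_d$. The *symmetry measure* of [4] is then

$$\mu_d=1/\operatorname{sym}(\mathcal H_d,0)=\min\{t>0:-\mathcal H_d\subseteq t\mathcal H_d\}\ \ge 1.$$

## 3 The symmetry measure and the set $\mathcal K_d$

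**Definition 2** *Let $\nu_d=\min\{t>0:\mathcal K_d\subseteq t\mathcal H_d\}$.*

The first lemma contains (4).

**Lemma 3** $\mu_d\le\nu_d\le\mu_d/\delta$.

**Proof:** The first inequality holds because $-\mathcal H_d\subseteq\mathcal K_d\subseteq\nu_d\mathcal H_d$. For the second, the convex set $\mu_d\mathcal H_d$ contains both $\mathcal H_d$ and $-\mathcal H_d$, so it contains $\pm b$ and $\pm AC_X(1)$. By convexity and (5), it contains $\pm\delta b$ and $\delta AU_X$, and therefore their convex hull $\delta\mathcal K_d$. ■

The second lemma shows that a pre-conditioner need only make $\mathcal K_d$ round.

**Lemma 4** *Every pre-conditioner $B$ satisfies $\mathcal C(Bd)\ge\nu_d$. If $\alpha U\subseteq B\mathcal K_d\subseteq U$ for some $\alpha>0$, then $\mathcal C(Bd)\le\nu_d/\alpha$, and consequently*

$$\mu_d\le\mathcal C(Bd)\le\frac{\mu_d}{\alpha\delta}. \tag{7}$$

**Proof:** By (6) and Proposition 1,

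$$B\mathcal K_d\subseteq\|Bd\|\,U=\mathcal C(Bd)\,\rho(Bd)\,U\subseteq\mathcal C(Bd)\,B\mathcal H_d.$$

Applying $B^{-1}$ gives the first claim. Under the additional hypothesis we have $\|Bd\|\le1$ and $\alpha U\subseteq B\mathcal K_d\subseteq\nu_d\mathcal H_{Bd}$, so $\rho(Bd)\ge\alpha/\nu_d$. Hence $\mathcal C(Bd)\le\nu_d/\alpha$, and Lemma 3 gives (7). ■

## 4 Pre-conditioners

It remains to satisfy the hypothesis of Lemma 4, a task in which the cone plays no part.

### 4.1 Existence for an arbitrary norm on $X$

**Theorem 5** *Suppose $C_X$ is regular, $Y$ is Euclidean, $(\mathrm{FP}_d)$ is feasible, and $\mathcal C(d)<\infty$. Then $|\det B|$ attains a maximum subject to $\|Bd\|\le1$, and any maximizer $\bar B$ is a pre-conditioner with*

$$\mu_d\le\mathcal C(\bar Bd)\le\frac{\sqrt m}{\delta}\,\mu_d.$$

**Proof:** Since $\mathcal K_d$ spans $Y$, the function $B\mapsto\|Bd\|$ is a norm on $m\times m$ matrices. Thus $\bar B$ exists and is non-singular, and $\bar B\mathcal K_d\subseteq U$.

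Fix a unit vector $s$, and let $a=\max\{s^ty:y\in\bar B\mathcal K_d\}$. By symmetry, $|s^ty|\le a$ on $\bar B\mathcal K_d$. For $\epsilon>0$ put $P=(1+\epsilon a^2)^{-1/2}(I+\epsilon ss^t)^{1/2}$. Then

$$\|Py\|^2=\frac{\|y\|^2+\epsilon(s^ty)^2}{1+\epsilon a^2}\le1\qquad\text{for all }y\in\bar B\mathcal K_d,$$

so $\|P\bar Bd\|\le1$. Maximality of $\bar B$ forces $(\det P)^2\le1$, that is, $1+\epsilon\le(1+\epsilon a^2)^m$. Comparing first-order terms as $\epsilon\downarrow0$ gives $a\ge1/\sqrt m$. As this holds for every $s$, the compact convex set $\bar B\mathcal K_d$ contains $U/\sqrt m$. Apply Lemma 4 with $\alpha=1/\sqrt m$. ■

Remark 31 of [4] shows that the upper bound is attained when $\delta=1$. The following variant of that example is not needed for either theorem.

**Remark 6** *For every $m$ and every $\delta\in(0,1)$, there is an instance with $\mathcal C(Bd)\ge\sqrt m\,\mu_d/\delta$ for all pre-conditioners $B$.*

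To verify this, give $X=\mathbb R\times\mathbb R^m$ the $L_1$ norm, and take

$$C_X=\{(u,z):(1-\delta)\|z\|_1\le\delta u\},\qquad A(u,z)=z,\qquad b=0.$$

Let $D$ be the $L_1$ unit ball of $\mathbb R^m$. The set $C_X(1)$ lies in $\mathbb R\times\delta D$ and contains $(1,0)$ and $\{1-\delta\}\times\delta D$. Hence the cone has coefficient $\delta$, and $\mathcal H_d=\delta D$, $\mathcal K_d=D$, $\mu_d=1$. Thus $\mathcal C(Bd)=R/(\delta r)$, where $r$ and $R$ are the best radii with $rU\subseteq BD\subseteq RU$.

The columns of $B$ have norm at most $R$, so $\|B\|_F\le\sqrt mR$ in the Frobenius norm. The inclusion $rB^{-1}U\subseteq D$ gives $\|(B^{-1})^t\sigma\|\le1/r$ for all $\sigma\in\{\pm1\}^m$, and averaging the squares gives $\|B^{-1}\|_F\le1/r$. Therefore $m=\operatorname{tr}(B^{-1}B)\le\sqrt m\,R/r$, as required.

### 4.2 Computation for the Euclidean norm on $X$

**Theorem 7** *Suppose $C_X$ is regular, $X=\mathbb R^n$ and $Y=\mathbb R^m$ are Euclidean, $(\mathrm{FP}_d)$ is feasible, and $\mathcal C(d)<\infty$. Then $AA^t+bb^t$ is positive definite. If $LL^t$ is its Cholesky factorization, then $\tilde B=L^{-1}$ satisfies*

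$$\mu_d\le\mathcal C(\tilde Bd)\le\frac{\sqrt2}{\delta}\,\mu_d
\qquad\text{and}\qquad
\mathcal C(\tilde Bd)\le\sqrt2\,\inf_{B}\mathcal C(Bd),$$

*where the infimum is over all pre-conditioners. In exact arithmetic, $\tilde B$ and $\tilde Bd$ are computed from $d$ with $O(m^2n)$ arithmetic operations and $m$ square roots.*

**Proof:** The range of $M=[b,-A]$ contains $\mathcal H_d$, so $M$ has rank $m$ and $MM^t=AA^t+bb^t$ is positive definite. Since $(\tilde BM)(\tilde BM)^t=I$, the matrix $\tilde BM$ maps the Euclidean unit ball of $\mathbb R^{n+1}$ onto $U$. It maps $\{(\theta,x):|\theta|+\|x\|_2\le1\}$ onto $\tilde B\mathcal K_d$. The inequalities

$$\|(\theta,x)\|_2\le|\theta|+\|x\|_2\le\sqrt2\,\|(\theta,x)\|_2$$

therefore give $U/\sqrt2\subseteq\tilde B\mathcal K_d\subseteq U$. Lemma 4 with $\alpha=1/\sqrt2$ yields the first bound, and also $\mathcal C(\tilde Bd)\le\sqrt2\,\nu_d\le\sqrt2\,\mathcal C(Bd)$ for every pre-conditioner $B$.

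Forming $MM^t$ and $\tilde Bd$ takes $O(m^2n)$ operations. Computing and inverting $L$ takes $O(m^3)$ operations and $m$ square roots, and $m\le n+1$. ■

Since $\sqrt2<4m$, Theorem 7 proves (3), and it uses no barrier iterations. For $m\ge2$, which is the case considered in [4], the same matrix $\tilde B$ also meets the existence bound (2).

## 5 Conclusions

The pre-conditioning theorem of [4] splits into two independent facts. The cone enters only through the inclusion (4), and the choice of pre-conditioner enters only through the shape of $\mathcal K_d$. Separating them removes the ellipsoid algorithm, the interior-point subroutine, and all of their supporting estimates. For Euclidean norms, the resulting operation count does not depend on the cone or on the conditioning of the original data.

Algorithm WLJ also produces a $\frac1{4m}$-rounding of $\mathcal H_d\cap-\mathcal H_d$. Our method does not, and pre-conditioning does not require one. As in [4], the result for a general norm on $X$ is an existence statement, and round-off error is not analyzed.

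## A Proof of Proposition 1

We give the standard separation argument. Let $h(s)=\max\{s^ty:y\in\mathcal H_d\}$ and $r=\min_{\|s\|=1}h(s)\ge0$. Since $\mathcal H_d$ is compact and convex, $r$ is the largest radius with $rU\subseteq\mathcal H_d$.

Suppose $d'=(A',b')$ is infeasible. Separating $b'$ from the convex cone $A'C_X$ gives a unit vector $s$ with $s^tb'\le0\le s^tA'x$ for all $x\in C_X$. For $(\theta,x)$ as in the definition of $\mathcal H_d$,

$$s^t(b\theta-Ax)\le s^t\big((b-b')\theta-(A-A')x\big)\le\|d-d'\|.$$

Thus $r\le h(s)\le\|d-d'\|$, and so $r\le\rho(d)$.

Conversely, take a unit vector $s$ with $h(s)=r$. Then $s^tb\le r$, and $s^tAc\ge-r\|c\|$ for all $c\in C_X$. The function

$$p(x)=\inf_{c\in C_X}\big(r\|x+c\|+s^tAc\big)$$

therefore satisfies $|p(x)|\le r\|x\|$, and it is sublinear. By the Hahn–Banach theorem there is a linear functional $z\le p$. It has norm at most $r$, and $-z^tc\le p(-c)\le s^tAc$ for $c\in C_X$. For $\epsilon>0$ put

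$$A'=A+sz^t,\qquad b'=b-(r+\epsilon)s.$$

Then $s^tA'c\ge0>s^tb'$ for all $c\in C_X$, so $d'=(A',b')$ is infeasible. Since $\|d-d'\|\le r+\epsilon$ and $\epsilon$ is arbitrary, $\rho(d)\le r$. ■
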